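\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{Improved density dependence of the control cost\\
for parabolic equations with convex principal symbol in $L_p$-spaces}
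\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the cost of null-controls in $L_p(\R^d)$ for parabolic equations of order $m$ with constant coefficients, when the control acts on an arbitrary thick set of density $\rho$. The known bounds on the exponential rate of this cost in small time grow like $\ell^{m/(m-1)}$, where $\ell=\ln(\e/\rho)$. If the real part of the principal symbol is convex, which is always so for $m=2$, we replace $\ell$ by $\ell^\theta$ with an explicit $\theta<1$. For the heat equation, $\ell^2$ becomes $\ell^{2-2/(d+2)}$. In dimension one we obtain $\theta=0$ for every strongly elliptic operator, and the cost is polynomially bounded in $1/\rho$. Periodic examples show that $\theta\geq 1-1/d$ is necessary. Thus the exponent is sharp for $d=1$, while a gap remains for $d\ge2$. The controls are exact for all $p\in[1,\infty)$.
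\end{abstract}

\section{Introduction}

Let $p\in[1,\infty)$, let $A_p$ be a strongly elliptic operator of order $m$ with constant coefficients in $L_p(\R^d)$, and let $E\subset\R^d$ be measurable. Our subject is the control system
\begin{equation}\label{eq:system}
 \dot x(t)=-A_px(t)+\mathbf 1_Eu(t),\quad t\in(0,T],\qquad x(0)=x_0\in L_p(\R^d),
\end{equation}
with $u\in L_r((0,T);L_p(E))$ and $r\in[1,\infty]$. The system is null-controllable if every $x_0$ can be steered to $x(T)=0$. The control cost is the worst-case norm of the control needed for this when $\|x_0\|\le1$. We ask how fast the cost grows when $E$ becomes sparse.

For the heat equation in $L_2(\R^d)$, null-controllability holds exactly when $E$ is thick, that is, when $E$ fills at least a fixed proportion $\rho$ of every translate of some box with sides $L=(L_1,\dots,L_d)$ \cite{EV,WWZZ}. The cost estimate was sharpened in \cite{NTTV} and carried over to $1<p<\infty$ in \cite{GST}. Bombach, Gallaun, Seifert and Tautenhahn \cite{BGST} allowed lower order terms and proved the dual observability estimate for all $p\in[1,\infty]$. This gives exact controls for $1<p<\infty$ and approximate controls of uniformly bounded cost for $p=1$. A vector-valued version is given in \cite{BT}. With
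\[
 \ell=\ln(\e/\rho),\qquad L_*=\max_iL_i,
\]
the dominant factor for small $T$ in the bound of \cite[Theorem~2.2]{BGST} is
\begin{equation}\label{eq:old}
 \exp\Bigl(K\,(L_*\ell)^{m/(m-1)}\,T^{-1/(m-1)}\Bigr).
\end{equation}
To our knowledge, this is the best dependence on $\rho$ available for general thick sets.

The factor $\ell$ comes from Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov}, in which it cannot be improved. Moreover, for the heat equation on the sphere, observed from a ball of radius $\varepsilon$, Laurent and L\'eautaud \cite{LL} showed that the small-time rate really is of order $\ln^2(1/\varepsilon)$. The general lower bounds of \cite{Mil04,BHT} involve only the maximal distance to $E$ and do not detect the density.

We show in Theorem~\ref{thm:obs} that \eqref{eq:old} is not optimal on $\R^d$ when the real part of the principal symbol is convex. This class contains all strongly elliptic operators of second order and all powers of $-\Delta$, with arbitrary lower order terms. For these operators and every thick set, $\ell$ can be replaced in \eqref{eq:old} by $\ell^\theta$ with $\theta<1$. For example, the cost for the heat equation is at most
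\begin{equation}\label{eq:heat}
 T^{-1+1/r}\exp\Bigl(K\,\ell^{\,2-\frac2{d+2}}\Bigl(\ln(\e\ell)+\frac{L_*^2}{T}\Bigr)\Bigr),\qquad T>0,
\end{equation}
with $K$ depending only on $d$. For $d=1$ we obtain $\theta=0$. Proposition~\ref{prop:lower} shows that $\theta\ge 1-1/d$ is necessary for every strongly elliptic operator. Theorem~\ref{thm:control} turns the observability estimates into exact null-controls, also for $p=1$. We do not determine the optimal $\theta$ for $d\ge2$, and we do not improve \eqref{eq:old} for non-convex symbols.

Like the upper bounds quoted above, ours follow the Lebeau--Robbiano strategy \cite{LR,Mil10}. The difference is that we observe the low frequencies during a short time interval instead of at a single instant. A solution which is very small on $E$ is then also small on $E$ at complex times. The combination of analyticity in time with propagation of smallness is well established; see, e.g., \cite{EMZ}. Our main step is to average the logarithm of the modulus of the solution over a cube which travels with the group velocity of a dominant frequency. This average is subharmonic in a complex time variable. Smallness on $E$ bounds it from above, and convexity of the symbol bounds it from below. The model for the lower bound is the classical consequence of Jensen's formula that the geometric mean of a trigonometric polynomial dominates its extreme coefficients; cf.~\cite{Mah}. For $d=1$ we instead solve the equation in the space direction, as in the flatness method \cite{MRR}. The examples behind Proposition~\ref{prop:lower} are a space-time version of the dimension count used by Germain, Moyano and Zhu \cite{GMZ} for eigenfunctions on tori.

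Section~\ref{sec:results} contains the results, the lower bound and the passage to controls. Theorem~\ref{thm:obs} is proved in Section~\ref{sec:proof}, using an abstract criterion from the appendix. Section~\ref{sec:discussion} describes what remains open.

\section{Observability and control cost in \texorpdfstring{$L_p$}{Lp}-spaces}\label{sec:results}

We write $\F$ for the Fourier transform on tempered distributions and $D=-\ii\nabla$. Let $a\colon\R^d\to\C$ be a polynomial of degree $m\geq2$ which is \emph{strongly elliptic}: $\re a(\xi)\ge c|\xi|^m-\omega$ on $\R^d$ for some $c>0$ and $\omega\in\R$. Its homogeneous part of degree $m$ is denoted by $a_m$. The operators
\[
 S_0=\id,\qquad S_tf=(\F^{-1}\e^{-ta})*f\quad(t>0)
\]
form a semigroup on $L_p(\R^d)$ for each $p\in[1,\infty]$. For $p<\infty$ it is strongly continuous, and $-A_p$ denotes its generator. We attach two numbers to $a$:
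\[
 \mu=\begin{cases}0&\text{if }a=a_m,\\ 1&\text{otherwise,}\end{cases}
 \qquad
 \beta=\begin{cases}(m-1)(d+1)&\text{if $a_m$ is real-valued},\\ (2m-1)(d+1)&\text{otherwise.}\end{cases}
\]

\begin{Definition}
Given $\rho\in(0,1]$ and $L\in(0,\infty)^d$, a measurable set $E\subset\R^d$ is \emph{$(\rho,L)$-thick} if $|E\cap R|\ge\rho|R|$ for every translate $R$ of $(0,L_1)\times\dots\times(0,L_d)$.
\end{Definition}

We keep the notation $\ell=\ln(\e/\rho)\geq1$ and $L_*=\max_iL_i$.

\begin{Theorem}\label{thm:obs}
Let $a$ be a strongly elliptic polynomial of degree $m$. There is $K>0$, depending only on $a$ and $d$, with the following property. Let $E$ be $(\rho,L)$-thick, $p,r\in[1,\infty]$ and $T>0$, where $T\le1$ if $a$ is not homogeneous. Then
\begin{equation}\label{eq:obs}
 \|S_Tf\|_{L_p(\R^d)}\le\Cobs\,\bigl\|\,t\mapsto\|S_tf\|_{L_p(E)}\bigr\|_{L_r(0,T)},\qquad f\in L_p(\R^d),
\end{equation}
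holds in each of the following cases.
\begin{enumerate}[(a)]
\item The function $\re a_m$ is convex, $M$ is any number in $[1,\ell^{1/(\beta+1)}]$, and
\[
 \Cobs=\frac1{T^{1/r}}\exp\biggl(K\biggl[\ell M^d\ln(\e M)+\mu L_*\ell M^{m(d+1)-1}+\frac{(L_*\ell/M)^{m/(m-1)}}{T^{1/(m-1)}}\biggr]\biggr).
\]
\item The dimension is $d=1$, and
\[
 \Cobs=\frac1{T^{1/r}}\Bigl(\frac\e\rho\Bigr)^{K}\exp\biggl(K\biggl[\mu L_*+\frac{L_*^{m/(m-1)}}{T^{1/(m-1)}}\biggr]\biggr).
\]
\end{enumerate}
\end{Theorem}

If $a$ is not homogeneous and $T>1$, then \eqref{eq:obs} holds with the constant for $T=1$. To see this, apply the theorem to $S_{T-1}f$.

\begin{Remark}[Dependence on $\rho$]
For $M=1$, part (a) has the form of the bound in \cite{BGST}. For fixed $T$ and $L$, the choice $M=\ell^\kappa$ with a small $\kappa=\kappa(m,d)>0$ gives $\ln\Cobs=O(\ell^{(1-\kappa)m/(m-1)})$ as $\rho\to0$. So there is a power saving over \eqref{eq:old} at every fixed time.

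For small times, let $\Cobs^*(T)$ be the least constant in \eqref{eq:obs}. The largest admissible $M$ gives
\begin{equation}\label{eq:rate}
 \limsup_{T\to0}T^{1/(m-1)}\ln\Cobs^*(T)\le K(L_*\ell^\theta)^{m/(m-1)},\qquad\theta=1-\frac1{\beta+1},
\end{equation}
in case (a). In case (b), \eqref{eq:rate} holds with $\theta=0$. For $a(\xi)=|\xi|^2$ we have $\mu=0$ and $\beta=d+1$, so $M=\ell^{1/(d+2)}$ and Theorem~\ref{thm:control} below give \eqref{eq:heat}.
\end{Remark}

The next proposition shows that \eqref{eq:rate} fails for $\theta<1-1/d$. In particular, the small-time rate in part (b) is optimal up to the value of $K$.

\begin{Proposition}\label{prop:lower}
For every strongly elliptic polynomial $a$ of degree $m$ there are $c,\rho_0>0$ such that the following holds. Let $0<\rho\le\rho_0$, $L=(L_*,\dots,L_*)$ and $p,r\in[1,\infty]$. Then the $(\rho,L)$-thick set $E=L_*\Z^d+(0,\rho^{1/d}L_*)^d$ satisfies
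\[
 \liminf_{T\to0}T^{1/(m-1)}\ln\Cobs^*(T)\ge c\,(L_*\ell^{1-1/d})^{m/(m-1)}.
\]
\end{Proposition}

\begin{proof}
Let $\xi_k=2\pi k/L_*$ for $k\in\{0,\dots,n\}^d$, and consider $f(x)=\sum_kc_k\e^{\ii\xi_k\cdot x}$. Estimate \eqref{eq:obs} holds for such $f$, with the same constant, if both spatial norms are taken over one period cell with normalized measure. For $p=\infty$ this is immediate. For $p<\infty$, apply \eqref{eq:obs} to $\varphi(\cdot/R)f$ with $0\ne\varphi\in C_c^\infty(\R^d)$, divide by $R^{d/p}$ and let $R\to\infty$. Here we use that the kernels of $S_t$, $t\le T$, have uniformly bounded first absolute moments, so that $S_t(\varphi(\cdot/R)f)-\varphi(\cdot/R)S_tf$ has $L_p$-norm $O(R^{d/p-1})$.

There is $C_a$ such that $|a(\xi_k)|\le C_a(n/L_*)^m$ whenever $n\ge L_*$. With a small $\kappa>0$ to be fixed, put
\[
 n=\biggl\lfloor\Bigl(\frac{\kappa\ell^{1-1/d}L_*^m}{C_aT}\Bigr)^{1/(m-1)}\biggr\rfloor,\quad H=\kappa\ell^{1-1/d}n,\quad J=\lceil20H\rceil,\quad N=\lceil20dH/\ell\rceil .
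\]
For small $T$ we have $n\geq L_*$, $H\ge\ell$ and $T|a(\xi_k)|\le H$.

Let $\mathcal P_N$ be the space of polynomials of degree less than $N$, and let $\mathcal W$ be a complement of $a\mathcal P_{N-m}$ in $\mathcal P_N$. Then $\dim\mathcal W\le mN^{d-1}$ and
\[
 \sum_{j<J}a^j\mathcal P_N\subset\sum_{j<J}a^j\mathcal W+a^J\mathcal P_N .
\]
Hence the space on the left has dimension at most $mJN^{d-1}+N^d\le CH^d\ell^{1-d}=C\kappa^dn^d$, where $C=C(m,d)$. Fix $\kappa$ with $C\kappa^d\le1$. As there are $(n+1)^d$ coefficients, we can choose them such that $\sum_k|c_k|=1$ and
\begin{equation}\label{eq:moments}
 \sum_kc_k\,a(\xi_k)^j\xi_k^\alpha=0\qquad(0\le j<J,\ |\alpha|<N).
\end{equation}

Let $t\in[0,T]$ and $x\in(0,\rho^{1/d}L_*)^d$. Truncating the exponential series of $\e^{-ta(\xi_k)}$ after $J$ terms causes an error of at most $\e^H(\e H/J)^J\le\e^{-10H}$. For $\rho\le\rho_0$ we also have
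\[
 \e|\xi_k\cdot x|/N\le(\rho\ell)^{1/d}/\kappa\le\e^{-\ell/(2d)} .
\]
So truncating the series of $\e^{\ii\xi_k\cdot x}$ after $N$ terms causes an error of at most $\e^{-N\ell/(2d)}\le\e^{-10H}$. By \eqref{eq:moments}, the products of the truncated series contribute nothing to $S_tf(x)$. By periodicity, $|S_tf|\le2\e^{-9H}$ on $E$.

On the other hand, $S_Tf$ has a Fourier coefficient of modulus at least $(n+1)^{-d}\e^{-H}$. Therefore $\Cobs^*(T)\ge\frac12T^{-1/r}(n+1)^{-d}\e^{8H}$. The claim follows from the definitions of $n$ and $H$.
\end{proof}

We return to \eqref{eq:system}, whose mild solution is $x(t)=S_tx_0+\int_0^tS_{t-s}\mathbf 1_Eu(s)\dd s$.

\begin{Theorem}\label{thm:control}
Assume the hypotheses of Theorem~\ref{thm:obs}(a) or (b), and let $p\in[1,\infty)$ and $r\in[1,\infty]$. For each $x_0\in L_p(\R^d)$ there is $u\in L_r((0,T);L_p(E))$ such that
\[
 x(T)=0\qquad\text{and}\qquad\|u\|_{L_r((0,T);L_p(E))}\le\Cobs\|x_0\|_{L_p(\R^d)} .
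\]
Here $\Cobs$ is the constant of Theorem~\ref{thm:obs} for the conjugate exponent $r'$, with a larger $K=K(a,d)$.
\end{Theorem}

\begin{proof}[Proof (assuming Theorem~\ref{thm:obs})]
The dual semigroup has the symbol $a(-\,\cdot\,)$, which satisfies the same hypotheses. For $k\ge1$, let $c_k$ be its constant in Theorem~\ref{thm:obs} for the exponents $p',r'$ and the time $2^{-k}T$. By Douglas' lemma, applied as in the proof of \cite[Theorem~2.4]{BGST}, any state $y$ can be steered arbitrarily close to $0$ in time $2^{-k}T$ by a control of norm at most $c_k\|y\|$.

Split $[0,T)$ into consecutive intervals of lengths $2^{-k}T$. On the $k$-th interval, steer $x_{k-1}$ in this way to a state $x_k$ with $\|x_k\|\le2^{-k}\min\{1,c_1/c_{k+1}\}\|x_0\|$. The concatenated control has norm at most $\sum_kc_k\|x_{k-1}\|\le2c_1\|x_0\|$. The mild solution is continuous on $[0,T]$, so $x(T)=\lim_k x_k=0$. Finally, $2c_1\le\Cobs$ after enlarging $K$.
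\end{proof}

This concatenation does not use convexity. Combined with \cite[Theorem~2.4]{BGST}, it gives exact null-controllability in $L_1(\R^d)$ from thick sets for every strongly elliptic $a$.

\section{Proof of Theorem~\ref{thm:obs}}\label{sec:proof}

The following estimate takes the place of the Logvinenko--Sereda theorem. In the two cases of Theorem~\ref{thm:obs}, set
\begin{equation}\label{eq:sigma}
\begin{aligned}
 &\text{(a)}&\sigma&=L_*\ell/M,&\quad\lambda_0&=M^{d+1}\ln(\e M)/L_*+\mu M^{m(d+1)},\\
 &\text{(b)}&\sigma&=L_*,&\lambda_0&=\ell/L_*+\mu .
\end{aligned}
\end{equation}

\begin{Proposition}\label{prop:low}
Let $a$, $E$ and $M$ be as in Theorem~\ref{thm:obs}(a) or (b). For every $\lambda\ge\lambda_0$ there is $\tau\in(0,\sigma\lambda^{1-m}]$ such that, for all $p\in[1,\infty]$ and all $f\in L_p(\R^d)$ with $\supp\F f\subset\{|\xi|\le\lambda\}$,
\[
 \|f\|_{L_p(\R^d)}\le\frac{\e^{C\sigma\lambda}}{\tau}\int_0^\tau\|S_tf\|_{L_p(E)}\dd t .
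\]
\end{Proposition}

Here and throughout this section, $C$ and $c$ are positive constants which depend only on $a$ and $d$ and may change from line to line. Cubes are closed and parallel to the axes.

\subsection{Tools}

For a cube $Q\subset\R^n$ let $Q^*=\{z\in\C^n:\operatorname{dist}(z,Q)\le4\operatorname{diam}Q\}$. The first lemma is a standard consequence of \cite[Lemma~1]{Kov}.

\begin{Lemma}\label{lem:remez}
Let $F$ be entire on $\C^n$, $B>0$, $|F|\le B$ on $Q^*$, and $y\in Q$. Let $G\subset Q$ be measurable with $|G|\ge\gamma|Q|>0$. Then
\begin{align}
 \ln\frac B{\sup_G|F|}&\le C_n\ln\frac\e\gamma\,\ln\frac B{|F(y)|},\label{eq:remez}\\
 \frac1{|Q|}\int_Q\ln\frac B{|F(x)|}\dd x&\le C_n\ln\frac B{|F(y)|}.\label{eq:logmean}
\end{align}
\end{Lemma}

\begin{proof}
We may assume $F(y)\ne0$. Kovrijkine's lemma says the following. Let $\phi$ be holomorphic in $\{|t|<5\}$, with $|\phi(0)|\ge1$ and $|\phi|\le B_0$ on $\{|t|\le4\}$. Then $\sup_{[0,1]}|\phi|\le(C_0/|A|)^{\ln B_0/\ln2}\sup_A|\phi|$ for every $A\subset[0,1]$ of positive measure, with an absolute constant $C_0$.

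By polar coordinates about $y$, there is $y'\in\partial Q$ such that $A=\{t\in[0,1]:y+t(y'-y)\in G\}$ has measure at least $\gamma/n$. Taking $\phi(t)=F(y+t(y'-y))/F(y)$ gives \eqref{eq:remez}. Applied to sublevel sets of $|F|$, \eqref{eq:remez} shows that the set where $\ln(B/|F|)>C_nt\ln(B/|F(y)|)$ has relative measure at most $\e^{1-t}$ in $Q$. Integration over $t>0$ gives \eqref{eq:logmean}.
\end{proof}

We also use the two-constants theorem \cite[Section~4.3]{Ran}, for a half-disc and for a slit disc. If $\psi\le0$ on such a domain $\Omega$, if $\psi$ is subharmonic near $\overline\Omega$, and if $\psi\le-A\le0$ on the diameter or slit $\Gamma$, then $\psi\le-A\,\omega_\Gamma$ in $\Omega$. Here $\omega_\Gamma>0$ is the harmonic measure of $\Gamma$, which is invariant under dilations.

\begin{Lemma}\label{lem:convex}
If $\re a_m$ is convex, then for all $\xi,\eta\in\R^d$
\[
 \re a_m(\xi+\eta)-\re a_m(\xi)-\nabla\re a_m(\xi)\cdot\eta\ge c|\eta|^m .
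\]
\end{Lemma}

\begin{proof}
The polynomial $\phi(t)=\re a_m(\xi+t\eta)$ is convex, so the left side equals $\int_0^1(1-t)|\phi''(t)|\dd t$. This is a norm of $\phi''$ in the space of polynomials of degree at most $m-2$. It therefore dominates a multiple of the coefficient of $t^{m-2}$ in $\phi''$, which is $m(m-1)\re a_m(\eta)\ge c|\eta|^m$.
\end{proof}

\subsection{Proposition~\ref{prop:low}: reduction and passage to complex times}

\paragraph{Scaling.} Fix $\lambda\ge\lambda_0$ and put
\[
 \Lambda=L_*\lambda,\qquad h=\sigma\lambda,\qquad
 Y=\begin{cases}\Lambda M^\beta&\text{in case (a)},\\ \Lambda&\text{in case (b)},\end{cases}\qquad\tau=Y\lambda^{-m}.
\]
By \eqref{eq:sigma} and the condition $M^{\beta+1}\le\ell$,
\begin{equation}\label{eq:order}
 1\le\Lambda\le Y\le h,\qquad\ell\le h .
\end{equation}
In particular $\tau\le\sigma\lambda^{1-m}$. We replace $f$ by $f(\cdot/\lambda)$, $E$ by $\lambda E$, $t$ by $s=\lambda^mt$, and $a$ by $b(\xi)=\lambda^{-m}a(\lambda\xi)$. Now $\F f$ is supported in the closed unit ball, so $f$ is bounded, and the time interval is $(0,Y)$. The coefficients of $b$ are bounded by $C$, and those of $b-a_m$ by $C\mu/\lambda$. Every cube $Q$ of side $\Lambda$ satisfies $|E\cap Q|\ge2^{-d}\rho|Q|$, because disjoint boxes with sides $\lambda L_i$ fill at least the proportion $2^{-d}$ of $Q$.

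\paragraph{A weighted norm.} Let
\[
 w(x)=(1+|x|/\Lambda)^{d+1},\qquad\|g\|_*=\sup_{x\in\R^d}|g(x)|/w(x).
\]
For smooth $\varphi$ and bounded $g$ with Fourier support in the unit ball,
\begin{equation}\label{eq:mult}
 \|\varphi(D)g\|_*\le C\|\varphi\|_{C^{2d+2}(\{|\xi|\le2\})}\|g\|_* .
\end{equation}
Indeed, after multiplying $\varphi$ by a fixed cutoff, its kernel is bounded by $C\|\varphi\|_{C^{2d+2}}(1+|y|)^{-2d-2}$, while $w(x-y)\le w(x)(1+|y|)^{d+1}$. The solution extends to the entire function
\[
 \Phi(s,z)=\bigl(\e^{-sb(D)+\ii z\cdot D}f\bigr)(0),\qquad(s,z)\in\C\times\C^d .
\]
We shall prove
\begin{equation}\label{eq:goal}
 \|f\|_*\le\e^{Ch}\,\mathcal O,\qquad\text{where}\quad\mathcal O=\frac1{\Lambda^d}\int_E\frac{g(x)}{w(x)}\dd x,\quad g(x)=\frac1Y\int_0^Y|\Phi(s,x)|\dd s .
\end{equation}
Applied to all translates of $f$ and $E$, this gives $|f|\le\e^{Ch}(\Lambda^{-d}/w)*(\mathbf 1_Eg)$ pointwise. Since $\|\Lambda^{-d}/w\|_{L_1}\le C$, the inequalities of Young and Minkowski then yield Proposition~\ref{prop:low} for every $p$.

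Normalize $\|f\|_*=1$, and let $J>0$ be any number with $2^{d+1}\mathcal O\le\rho\e^{-J}$. As $\ell\le h$, estimate \eqref{eq:goal} follows once we show that every such $J$ satisfies
\begin{equation}\label{eq:J}
 J\le Ch .
\end{equation}

\paragraph{Complex times.} Let $G=\{x\in E:g(x)\le\e^{-J}w(x)\}$. Chebyshev's inequality gives $|E\setminus G|\le2^{-d-1}\rho\Lambda^d$. Hence
\begin{equation}\label{eq:G}
 |G\cap Q|\ge2^{-d-1}\rho|Q|\quad\text{for every cube $Q$ of side $\Lambda$.}
\end{equation}
For any fixed $C_1\ge1$ we claim that, with $C$ and $c$ depending also on $C_1$,
\begin{equation}\label{eq:small}
 |\Phi(s,x)|\le\e^{CY-cJ}w(x)\qquad(x\in G,\ s\in\C,\ |s|\le C_1Y).
\end{equation}
Fix $x\in G$. By \eqref{eq:mult}, $|\Phi(\cdot,x)|\le B_x:=2\e^{CY}w(x)$ on the disc of radius $6C_1Y$. On at least half of $[0,Y]$ we have $|\Phi(\cdot,x)|\le2\e^{-J}w(x)\le\e^{-J}B_x$. By \eqref{eq:remez} with $n=1$, it follows that $|\Phi(\cdot,x)|\le\e^{-cJ}B_x$ on all of $[0,Y]$. The two-constants theorem in the disc slit along $[0,Y]$ gives \eqref{eq:small}.

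\subsection{Proof of \texorpdfstring{\eqref{eq:J}}{the bound on J} for convex symbols}

In case (a) we use two further scales,
\[
 N=\Lambda M^{-(d+1)},\qquad V=\Lambda M^{(m-1)(d+1)},
\]
so that $N\le\Lambda\le V\le Y$. Since $\lambda\ge\lambda_0$, we have $N\ge\ln(\e M)$. Together with $Y=NM^{\beta+d+1}$ and the definitions, this gives
\begin{equation}\label{eq:scales}
 \ln(\e Y)\le CN,\qquad\frac{\mu V}\lambda\le N,\qquad\Bigl(\frac{\Lambda^m}V\Bigr)^{1/(m-1)}=N,\qquad\ell M^dN=h .
\end{equation}
If $a_m$ is not real-valued, then also $V^2/Y=N$.

\paragraph{Step 1: Decomposition in frequency.}
Take $\chi,\tilde\chi\in C_c^\infty(\R^d)$ with $\sum_{j\in\Z^d}\chi(\cdot-j)=1$ and $\tilde\chi=1$ near $\supp\chi$. Put
\[
 \xi_j=j/Y,\qquad\chi_j(\xi)=\chi(Y\xi-j),\qquad\tilde\chi_j(\xi)=\tilde\chi(Y\xi-j),\qquad\alpha_j=\|\chi_j(D)f\|_* .
\]
We keep only the indices for which $\supp\chi_j$ meets the unit ball. There are at most $CY^d$ of them, and they satisfy $|\xi_j|\le C$.

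Let $q(\xi)=-sb(\xi)+\ii z\cdot\xi$ with complex $s,z$ such that $|s|+|z|\le CY$. On $\supp\tilde\chi_j$ the derivatives of $q$ are $O(Y)$, and $|q-q(\xi_j)|\le C$. So $\tilde\chi_j\e^{q-q(\xi_j)}$ and $\chi_j\e^{q(\xi_j)-q}$ have $C^{2d+2}$-norms at most $CY^{2d+2}$. We apply \eqref{eq:mult} with the first multiplier to $\chi_j(D)f$ and sum over $j$. We also apply it with the second multiplier to $\e^{q(D)}f$. As $\ln(\e Y)\le CN$, we obtain
\begin{equation}\label{eq:tropical}
 \e^{-CN}\max_j\alpha_j\e^{\re q(\xi_j)}\le\|\e^{q(D)}f\|_*\le\e^{CN}\max_j\alpha_j\e^{\re q(\xi_j)} .
\end{equation}

\paragraph{Step 2: A dominant frequency.}
Choose an index which maximizes $\alpha_j\e^{Y|b(\xi_j)|^2}$, and write $\xi_*$ and $\alpha_*$ for the corresponding $\xi_j$ and $\alpha_j$. From $\sum_j\alpha_j\ge1$ we get $\alpha_*\ge\e^{-CY}$. Set
\[
 s_*=-2Y\,\overline{b(\xi_*)},\qquad v=\nabla\re a_m(\xi_*),\qquad\eta_j=\xi_j-\xi_*,\qquad\delta_j=b(\xi_j)-b(\xi_*).
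\]
Since $-\re(s_*\delta_j)=Y(|b(\xi_j)|^2-|b(\xi_*)|^2-|\delta_j|^2)$, maximality implies
\begin{equation}\label{eq:dominant}
 \alpha_j\e^{-\re(s_*\delta_j)}\le\alpha_*\e^{-Y|\delta_j|^2}.
\end{equation}
We now follow the solution along the direction $v$ and remove the plane wave with frequency $\xi_*$. That is, we consider the entire function
\[
 U(\zeta,z)=\alpha_*^{-1}\exp\bigl((s_*-\ii\zeta)b(\xi_*)-\ii(z-\zeta v)\cdot\xi_*\bigr)\,\Phi(s_*-\ii\zeta,\,z-\zeta v)
\]
for $\zeta$ in the closed half-disc $\Omega=\{|\zeta|\le2V,\ \im\zeta\ge0\}$.

Let $x,y\in\R^d$ with $|y|\le4\sqrt d\,\Lambda$, and take $q(\xi)=-(s_*-\ii\zeta)b(\xi)+\ii(\ii y-\zeta v)\cdot\xi$. Then
\[
 |U(\zeta,x+\ii y)|=\alpha_*^{-1}\e^{-\re q(\xi_*)}\,|(\e^{q(D)}f)(x)| .
\]
By \eqref{eq:dominant},
\[
 \frac{\alpha_j\e^{\re q(\xi_j)}}{\alpha_*\e^{\re q(\xi_*)}}\le\exp\Bigl(-Y|\delta_j|^2-\re\zeta\,\im\delta_j-\im\zeta\,(\re\delta_j-v\cdot\eta_j)-y\cdot\eta_j\Bigr).
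\]
The first two terms in the exponent add up to at most $CN$. If $a_m$ is real-valued, this follows from $|\im\delta_j|\le C\mu/\lambda$ and \eqref{eq:scales}. Otherwise it follows from $2V|\delta_j|-Y|\delta_j|^2\le V^2/Y=N$. For the third term, Lemma~\ref{lem:convex} gives $\re\delta_j-v\cdot\eta_j\ge c|\eta_j|^m-C\mu/\lambda$. The upper bound in \eqref{eq:tropical} therefore yields
\begin{equation}\label{eq:U}
 |U(\zeta,x+\ii y)|\le\e^{CN}w(x)\max_j\exp\bigl(|y||\eta_j|-c\im\zeta\,|\eta_j|^m\bigr),\qquad\zeta\in\Omega .
\end{equation}
The lower bound in \eqref{eq:tropical}, with $\zeta=\ii V$ and $y=0$, provides $x_1\in\R^d$ such that
\begin{equation}\label{eq:x1}
 |U(\ii V,x_1)|\ge\e^{-CN}w(x_1).
\end{equation}

\paragraph{Step 3: The logarithmic mean at $\zeta=\ii V$.}
Let $Q$ be the cube of side $\Lambda$ centred at $x_1$. For $z\in Q^*$ we have $w(\re z)\le Cw(x_1)$ and $|\im z|\le4\sqrt d\,\Lambda$. By \eqref{eq:scales}, $\sup_{t\ge0}(4\sqrt d\,\Lambda t-cVt^m)\le CN$. So \eqref{eq:U} shows that, for a suitable $B=\e^{CN}w(x_1)$,
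\begin{equation}\label{eq:B}
 |U(\ii V,z)|\le B,\qquad|U(\zeta,z)|\le B\e^{C|\im z|}\qquad(z\in Q^*,\ \zeta\in\Omega).
\end{equation}
Define
\[
 \psi(\zeta)=\frac1{|Q|}\int_Q\ln\frac{|U(\zeta,x)|}B\dd x .
\]
By Fatou's lemma and Fubini's theorem, $\psi$ is subharmonic on $\C$. By \eqref{eq:B}, the integrand is nonpositive for $\zeta\in\Omega$. Finally, \eqref{eq:logmean}, \eqref{eq:x1} and the first bound in \eqref{eq:B} give
\begin{equation}\label{eq:psilow}
 \psi(\ii V)\ge-CN .
\end{equation}

\paragraph{Step 4: The logarithmic mean for real $\zeta$.}
Let $\zeta\in[-2V,2V]$, and split $Q$ into $\lceil M\rceil^d$ equal cubes. By \eqref{eq:G}, applied to $Q-\zeta v$, one of these cubes $Q'$ has the property that $G'=Q'\cap(G+\zeta v)$ satisfies $|G'|\ge2^{-d-1}\rho|Q'|$.

We have $|s_*-\ii\zeta|\le CY$ and $\alpha_*^{-1}\le\e^{CY}$, and $w(x-\zeta v)\le\e^{CY}w(x_1)$ for $x\in Q$. Thus \eqref{eq:small} gives
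\[
 \sup_{x\in G'}|U(\zeta,x)|\le\e^{CY-cJ}B .
\]
On $(Q')^*\subset Q^*$, \eqref{eq:B} gives $|U(\zeta,\cdot)|\le B\e^{C\Lambda/M}$. We apply \eqref{eq:remez} on $Q'$ and use $\Lambda/M=h/\ell$ and $Y\le h$. This yields constants $C_2,c_2>0$ such that
\[
 \ln\frac{|U(\zeta,x)|}B\le\frac{C\Lambda}M-\frac{cJ-CY}{C\ell}\le-\frac{c_2J-C_2h}\ell\qquad\text{for all }x\in Q' .
\]
If $c_2J\le C_2h$, then \eqref{eq:J} holds. Otherwise, as $|Q'|\ge(2M)^{-d}|Q|$ and the integrand is nonpositive on $Q\setminus Q'$,
\[
 \psi(\zeta)\le-\frac{c_2J-C_2h}{(2M)^d\ell}\qquad\text{for all }\zeta\in[-2V,2V].
\]
The harmonic measure of the diameter of $\Omega$ at $\ii V$ is a positive absolute constant. So the two-constants theorem and \eqref{eq:psilow} imply
\[
 c_2J-C_2h\le C\ell M^dN=Ch .
\]
This proves \eqref{eq:J}, and hence Proposition~\ref{prop:low}, in case (a).\qed

\subsection{Proof of \texorpdfstring{\eqref{eq:J}}{the bound on J} in dimension one}

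In case (b) we have $h=Y=\Lambda\ge\ell$. Choose $x_1\in\R$ with $|f(x_1)|\ge W/2$, where $W=w(x_1)$. Let $Q$ be the interval of length $\Lambda$ centred at $x_1$, and put $f_k=\partial_s^k\Phi(0,\cdot)=(-b(D))^kf$. The leading coefficient of $b$ is that of $a$. Hence there are numbers $\gamma_i$ with $|\gamma_i|\le C$ such that
\begin{equation}\label{eq:ode}
 f_k^{(m)}=\gamma_mf_{k+1}+\sum_{i<m}\gamma_if_k^{(i)} .
\end{equation}
By \eqref{eq:mult}, there is $C_3\ge1$ with
\begin{equation}\label{eq:bernstein}
 \sup_Q|f_k^{(i)}|\le C_3^{k+i+1}W\qquad(i,k\ge0).
\end{equation}
Let $n=\lceil A\Lambda\rceil$, where $A\ge1$ will be fixed at the end. Only the constant written $C_A$ depends on $A$. Cauchy's estimate on the circle $|s|=\Lambda$ and \eqref{eq:small} give
\[
 |f_k|\le\varepsilon W\ \text{ on }G\cap Q\quad(0\le k\le2n),\qquad\text{where }\varepsilon=\e^{C_A\Lambda-cJ}.
\]

Split $Q$ into intervals of equal length $\delta\in[\delta_0/2,\delta_0]$, with a small constant $\delta_0\le1$. By \eqref{eq:G}, one of them, $I$, satisfies $|G\cap I|\ge\rho\delta/4$. So $I$ contains $m$ points of $G$ at mutual distances at least $\rho\delta/(8m)$. Let $\pi_k$ be the polynomial of degree less than $m$ which interpolates $f_k$ at these points. For $i<m$ and $k\le2n$, Lagrange's formula and Rolle's theorem (for real and imaginary parts) give
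\[
 \delta^i\sup_I|\pi_k^{(i)}|\le C\rho^{1-m}\varepsilon W,\qquad\delta^i\sup_I|(f_k-\pi_k)^{(i)}|\le2\delta^m\sup_I|f_k^{(m)}| .
\]
By \eqref{eq:ode}, the numbers $\nu_k=W^{-1}\max_{i<m}\delta^i\sup_I|f_k^{(i)}|$ thus satisfy
\[
 \nu_k\le C\rho^{1-m}\varepsilon+C\delta(\nu_k+\nu_{k+1})\qquad(k\le 2n).
\]
Fix $\delta_0$ so small that this implies $\nu_k\le C\rho^{1-m}\varepsilon+(\e C_3)^{-2}\nu_{k+1}$. By \eqref{eq:bernstein}, $\nu_{2n}\le C_3^{2n+m}$. Iterating, we find
\[
 \nu_k\le C\varepsilon'\quad(0\le k\le n),\qquad\text{where }\varepsilon'=\rho^{1-m}\varepsilon+\e^{-n}.
\]

Fix $y\in I$. By induction from \eqref{eq:ode}, $f^{(i)}$ is a linear combination of the functions $f_k^{(j)}$ with $j<m$ and $k\le i$, and the moduli of the coefficients sum to at most $C^i$. Therefore $|f^{(i)}(y)|\le C^{i+1}\varepsilon'W$ for $i\le n$. For $i>n$ the same bound follows from \eqref{eq:bernstein}, because $1\le\e^i\varepsilon'$. Summing the Taylor series of $f$ about $y$ at the point $x_1$, we get
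\[
 \tfrac12\le\e^{C_4\Lambda}\bigl(\rho^{1-m}\e^{C_A\Lambda-cJ}+\e^{-A\Lambda}\bigr),
\]
with $C_4$ independent of $A$. Take $A=C_4+2$. The last term then contributes less than $1/4$, and so $J\le C(\Lambda+\ell)\le Ch$. This completes the proof of Proposition~\ref{prop:low}.\qed

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Fix a smooth radial function $\varphi$ with $0\le\varphi\le1$, $\varphi=1$ on $\{|\xi|\le1/2\}$ and $\varphi=0$ on $\{|\xi|\ge1\}$. Let $P_\lambda=\varphi(D/\lambda)$. We use the semigroup bound and the dissipation estimate of \cite[Section~2 and Proposition~3.2]{BGST}, where one may take $\omega=0$ if $a$ is homogeneous. They provide $K_0,c_0,\lambda^*>0$, depending only on $a$ and $d$, such that on every $L_p(\R^d)$
\[
 \|S_t\|\le K_0,\qquad\|(\id-P_\lambda)S_t\|\le K_0\e^{-c_0t\lambda^m}\qquad(\lambda>\mu\lambda^*,\ t\geq0,\ \mu t\le1).
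\]
The kernel of $S_t$ depends continuously on $t>0$ in $L_1(\R^d)$, so $t\mapsto\|S_tf\|_{L_p(E)}$ is measurable. By Proposition~\ref{prop:low}, we can apply Theorem~\ref{thm:abstract}, after enlarging $K_0$, with the restriction to $E$ as observation operator and with $\lambda_1=\lambda_0+\mu\lambda^*$. By \eqref{eq:sigma},
\[
 \sigma\lambda_1\le\ell M^d\ln(\e M)+C\mu L_*\ell M^{m(d+1)-1}\ \text{ in case (a)},\qquad\sigma\lambda_1\le\ell+C\mu L_*\ \text{ in case (b)}.
\]
This gives the stated constants for $r=1$. H\"older's inequality gives them for all $r$.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

\subsection{The optimal exponent}

For the heat equation with $d\ge2$ and small $\rho$, the worst small-time rate over all $(\rho,(L_*,\dots,L_*))$-thick sets lies between constant multiples of
\[
 L_*^2\,\ell^{\,2-2/d}\qquad\text{and}\qquad L_*^2\,\ell^{\,2-2/(d+2)} .
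\]
So the saving in the exponent is of exact order $1/d$, and, in contrast to the case $d=1$, the rate is unbounded as $\rho\to0$. We do not know the exact exponent for arbitrary thick sets. For $m>2$, and for complex $a_m$, the gap between our bounds is larger.

\subsection{Non-convex symbols}

Convexity is used only through Lemma~\ref{lem:convex}. It ensures that $\xi_*$ remains dominant as $\im\zeta$ increases, which is the content of \eqref{eq:U}. At a saddle point of a level set of $a_m$ this can fail, because nearby frequencies are amplified. Whether \eqref{eq:rate} holds with some $\theta<1$ for all strongly elliptic symbols of order $m\ge4$ in dimension $d\ge2$ is left open.

\appendix
\section{An observability criterion in Banach spaces}

The proof below is the telescoping argument of Miller \cite{Mil10}. The statement differs from \cite[Theorem~A.1]{BGST} mainly in that the low frequencies are observed over a time interval.

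\begin{Theorem}\label{thm:abstract}
Let $X,Z$ be Banach spaces, $(S_t)_{t\ge0}$ a semigroup on $X$, and $\mathcal C\colon X\to Z$ linear with $\|\mathcal C\|\le1$. Suppose that $t\mapsto\|\mathcal CS_tx\|$ is measurable for every $x\in X$. Let $m\ge2$, $K_0\geq1$ and $T,c_0,\sigma,\lambda_1>0$ with $\sigma\lambda_1\ge1$, and suppose that $\|S_t\|\le K_0$ on $[0,T]$. Assume that for each $\lambda\ge\lambda_1$ there are a bounded operator $P_\lambda$ on $X$ and $\tau_\lambda\in(0,\sigma\lambda^{1-m}]$ such that
\[
 \|P_\lambda x\|\le\frac{\e^{K_0\sigma\lambda}}{\tau_\lambda}\int_0^{\tau_\lambda}\|\mathcal CS_sP_\lambda x\|\dd s,\qquad\|(\id-P_\lambda)S_tx\|\le K_0\e^{-c_0t\lambda^m}\|x\|
\]
for all $x\in X$ and $t\in(0,T]$. Then, with $K$ depending only on $K_0$, $c_0$ and $m$,
\[
 \|S_Tx\|\le\frac1T\exp\biggl(K\sigma\lambda_1+K\frac{\sigma^{m/(m-1)}}{T^{1/(m-1)}}\biggr)\int_0^T\|\mathcal CS_tx\|\dd t,\qquad x\in X .
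\]
\end{Theorem}

\begin{proof}
Write $F(t)=\|S_tx\|$ and $G(t)=\|\mathcal CS_tx\|$. Let $t\in(0,T]$ and $\lambda\ge\lambda_1$ satisfy $\tau_\lambda\le t/4$. For $s\in[t/2,3t/4]$ we have
\[
 \|(\id-P_\lambda)S_sx\|\le R:=K_0\e^{-c_0t\lambda^m/4}F(t/4).
\]
Hence $\|\mathcal CS_{s'}P_\lambda S_sx\|\le G(s+s')+K_0R$ for $0\le s'\le\tau_\lambda$, and
\[
 \frac{F(t)}{K_0}\le F(s)\le\e^{K_0\sigma\lambda}\Bigl(\frac1{\tau_\lambda}\int_0^{\tau_\lambda}G(s+s')\dd s'+K_0R\Bigr)+R .
\]
We average over $s$ and use $\sigma\lambda\ge1$. This gives $K_1=K_1(K_0)\ge1$ such that
\begin{equation}\label{eq:step}
 F(t)\le\e^{K_1\sigma\lambda}\Bigl(\frac1t\int_{t/2}^tG(s)\dd s+\e^{-c_0t\lambda^m/4}F(t/4)\Bigr).
\end{equation}

Put $K_2=\max\{4,28K_1/c_0\}$, $\lambda_*=\max\{\lambda_1,(K_2\sigma/T)^{1/(m-1)}\}$ and $h=\sigma\lambda_*\ge1$. For $k\ge0$ take $t=t_k=4^{-k}T$ and $\lambda=4^k\lambda_*$. Since $m\ge2$, we have $t\lambda^m\ge K_2\sigma\lambda$. In particular $\tau_\lambda\le t/4$ and $c_0t\lambda^m/4\ge7K_14^kh$. Using $4^k\e^{-K_14^kh}\le1$, we deduce from \eqref{eq:step} that
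\[
 \e^{-2K_14^kh}F(t_k)\le\frac1T\int_{t_k/2}^{t_k}G(s)\dd s+\e^{-2K_14^{k+1}h}F(t_{k+1}).
\]
The intervals of integration are disjoint, and $F$ is bounded on $[0,T]$. Summing over $k$ gives $F(T)\le\e^{2K_1h}T^{-1}\int_0^TG(s)\dd s$, which is the claim.
\end{proof}

\end{document}
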